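# Dwell Time Needed for MRAC of MIMO Switched Systems with Unknown Control Matrix under Bounded Noise and Bounded Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long each mode of a switched plant must last for model reference adaptive control to be possible. The plant has $m$ inputs and matched uncertainty. Its switching instants are unknown, and so is its control matrix, apart from an interval $[\sigma,\kappa\sigma]$ that contains the singular values. The state is measured with an error of at most $\delta$, the input norm is at most $U$, and the drift is at most a fixed fraction, less than one, of $\sigma U$. With $\tau_0=\delta/(\sigma U)$, it is proved that: 1) a dwell time of order $m\ln(2\kappa)\,\tau_0$ suffices for tracking, with no excitation assumption; 2) below order $m\tau_0$ no deterministic controller can guarantee a bounded error; 3) identifying even the sign of the determinant of the ideal feedforward gain takes time of order at least $m^{3/2}\tau_0$. The constants depend only on the actuator margin and the reference model. Thus, for fixed $\kappa$ and large $m$, a plant can be controlled while it switches too fast to be identified. The best worst-case tracking error is also found, up to the same constants and logarithm.

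## I. Introduction

Model reference adaptive control (MRAC) of a switched plant is hardest when the switches are not announced and the control matrix is unknown. A feedback that reduced the error before a switch may then increase it afterwards.

Glushchenko and Lastochkin [1] treat this case by detecting each switch, resetting all filters and identifying the plant again. They assume that the regressor becomes finitely exciting within some time $T_i$ after the $i$-th switch, and that the state does not escape meanwhile. Exponential convergence then holds for the rest of the mode. In [2] global exponential stability is obtained for linear plants, again with excitation after every switch.

These results leave the size of $T_i$ open. With exact measurements an informative experiment can be arbitrarily short. With a noisy sensor and a bounded actuator it cannot, and two questions arise. *How long must a mode last? Must it last long enough to be identified?*

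Related designs give sufficient conditions only. In [3] the control matrices are known. The data-driven schemes [4], [5] require sufficiently slow switching, and the periodic controller [6] repeats an estimation phase in every period. Unmixing and supervisory methods [7], [8] search a list of candidate controllers, at a cost that grows with its length.

On the negative side, fast switching of the control matrix can defeat every finite-data-rate controller [9], and an unknown discrete-time plant can force a cost exponential in its dimension [10]. It is also known that control need not require identification [11], [12]. To the author's knowledge, none of these works determines the order of the necessary dwell time or separates it from the identification time.

The contribution is as follows, under the assumptions listed in the abstract. Here $\eta<1$ is the ratio of the drift bound to $\sigma U$.

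- **C1.** A controller is proposed that tolerates a dwell time of order $m\ln(2\kappa)\,\tau_0$. Its ultimate error is of order $\delta(1+\eta m\ln 2\kappa)$. Neither bound depends on the number of unknown parameters in the drift.
- **C2.** Both orders are optimal among deterministic controllers, up to the factor $\ln 2\kappa$. For fixed $\eta>0$ and large $m$, randomized controllers also need a dwell time of order $m\tau_0$.
- **C3.** Identification needs time of order at least $m^{3/2}\tau_0$. If the error must stay within a fixed multiple of $\delta$, it needs time exponential in $m$. Hence no scheme that re-identifies the control matrix after each switch attains the order in C1.

Several ideas are borrowed. Learning only from violated goals goes back to Yakubovich [13], and the determinant potential is that of the second-order perceptron [14]. The adversary in C2 follows the resisting oracles of [15], a technique used for control in [10]. The exponent $3/2$ comes from Nazarov's estimate for curves whose convex hull contains a ball [16]; the version needed here is proved below. Exponential worst-case identification times are known for impulse response models [17].

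Section II states the problem. Section III gives the controller and the lower bounds, and Section IV contains two worked examples. Section V concludes. Proofs are collected in the Appendix.

### A. Definitions

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Further, $[a]_+=\max\{a,0\}$, $O(m)$ is the orthogonal group, and $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis of $\mathbb R^m$.

**Definition.** *A controller maps every continuous measurement $y$ to a measurable input $u$ with $\|u(t)\|\le U$. The input on $[0,t]$ depends only on $y$ on $[0,t]$, and the closed loop is required to have a solution. A randomized controller also depends measurably on a random seed that is independent of the plant.*

Two published results are used.

**Fact 1** (Gaussian correlation inequality [18]). *If $g$ is a centered Gaussian vector and $C_1,\dots,C_k$ are closed convex sets symmetric about the origin, then $\mathbb P(g\in\bigcap_j C_j)\ge\prod_j\mathbb P(g\in C_j)$.*

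**Fact 2** ([19, Lemma 2.2]). *If $v$ is uniform on the unit sphere of $\mathbb R^m$, $\|z\|\le1$ and $a>0$, then $\mathbb P(|v^Tz|>a)\le2e^{-ma^2/2}$.*

## II. Problem Statement

The plant of [1] is considered, with a noisy sensor and a bounded actuator:

$$
\begin{gathered}
\dot x=A_ix+B_i\big(u+\vartheta_i^T\Psi(x)\big),\qquad t\in[t_i,t_{i+1}),\quad t_0=0,\\
y=x+\nu,\qquad \|\nu(t)\|\le\delta,\qquad \|u(t)\|\le U.
\end{gathered}\tag{1}
$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $\delta>0$, the map $\Psi:\mathbb R^n\to\mathbb R^p$ is locally Lipschitz, and the noise $\nu$ is continuous. The matrices $A_i,B_i,\vartheta_i$ and the switching instants are unknown.

The reference model is

$$
\dot x_{ref}=A_{ref}x_{ref}+B_{ref}r,\tag{2}
$$

where $A_{ref}$ is Hurwitz, $B_{ref}\in\mathbb R^{n\times m}$ has rank $m$, and $r$ is bounded and piecewise continuous. Coordinates are chosen so that, for some $\lambda>0$,

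$$
B_{ref}^TB_{ref}=I,\qquad z^TA_{ref}z\le-\lambda\|z\|^2\quad\forall z\in\ker B_{ref}^T.\tag{3}
$$

This is always possible: replace $x$ by $P^{1/2}x$, where $P$ is a Lyapunov matrix of $A_{ref}$, and change $r$ linearly. The bound $\delta$ refers to these coordinates.

**Assumption 1.** *For each $i$ there are $K_i^x,K_i^r$ with $A_i+B_iK_i^x=A_{ref}$ and $B_iK_i^r=B_{ref}$.*

Then $K_i^r$ is invertible and $B_i=B_{ref}\Lambda_i$, where $\Lambda_i=(K_i^r)^{-1}$. Put

$$
e_{ref}=x-x_{ref},\qquad s=B_{ref}^Te_{ref},\qquad \Pi=I-B_{ref}B_{ref}^T.
$$

The error equations are

$$
\begin{gathered}
\dot s=\Lambda_iu+d_i(t,x),\qquad \Pi\dot e_{ref}=\Pi A_{ref}e_{ref},\\
d_i(t,x)=B_{ref}^T\big(A_ix+B_i\vartheta_i^T\Psi(x)-\dot x_{ref}(t)\big).
\end{gathered}\tag{4}
$$

The term $d_i$ is called the drift. Let $\mu=1+\|\Pi A_{ref}B_{ref}\|/\lambda$. By (3) and (4),

$$
\|e_{ref}(t)\|\le\|s(t)\|+e^{-\lambda t}\|\Pi e_{ref}(0)\|+\lambda(\mu-1)\int_0^te^{-\lambda(t-\tau)}\|s(\tau)\|\,d\tau.\tag{5}
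$$

The constant $\mu$ depends on the reference model only, and $\mu=1$ when $n=m$.

**Assumption 2.** *There are $T_{\min}>0$, $L\ge\sigma>0$, $D\ge0$, $\gamma\in(0,1]$ and $R\in(0,\infty]$ such that, for all $i$:*

1. *$t_{i+1}-t_i\ge T_{\min}$;*
2. *the singular values of $B_i$, which are those of $\Lambda_i$, lie in $[\sigma,L]$;*
3. *$\|d_i(t,x)\|\le D\le(1-\gamma)\sigma U$ whenever $\|x-x_{ref}(t)\|\le R$.*

Item 3 says that the actuator can overcome the drift with some margin $\gamma$, which may be arbitrarily small. A constant drift larger than $\sigma U$ would defeat even a controller that knows $\Lambda_i=\sigma I$.

Throughout the paper,

$$
\tau_0=\frac{\delta}{\sigma U},\qquad \eta=\frac{D}{\sigma U},\qquad \kappa=\frac L\sigma.
$$

**Goal.** *Find how small $T_{\min}$ and $c_3$ can be if one controller is to ensure*

$$
\|e_{ref}(t)\|\le c_1e^{-c_2t}+c_3\qquad\forall t\ge0,\tag{6}
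$$

*with $c_2>0$, for all admissible plants and noises. Compare this dwell time with the time needed to identify one mode.*

## III. Main Result

### A. Controller and sufficient dwell time

The controller uses the numbers $\delta,U,L,\gamma$ and the signal $\hat s=B_{ref}^T(y-x_{ref})$, for which $\|\hat s-s\|\le\delta$. It has two thresholds,

$$
h=8\delta/\gamma,\qquad H=32\delta/\gamma^2.
$$

Its memory consists of a counter and two $m\times m$ matrices, initialized as

$$
k=0,\qquad \Sigma=L^{-2}I,\qquad \Upsilon=0.\tag{7}
$$

The controller acts in *trials*. When no trial is running, $u=0$ as long as $\|\hat s\|<H$; otherwise a trial starts at once. A trial that starts at time $a$ proceeds as follows.

**Step 1 (direction).** Put $v=-\hat s(a)/\|\hat s(a)\|$ and $\hat\Lambda=\Upsilon\Sigma^{-1}$. Choose a unit vector $w$ such that

$$
\hat\Lambda w=\alpha v\quad\text{for some }\alpha\ge0.\tag{8}
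$$

If $\hat\Lambda$ is invertible, normalize $\hat\Lambda^{-1}v$. Otherwise take $w\in\ker\hat\Lambda$ by any fixed rule. A singular estimate therefore selects the direction to explore.

**Step 2 (forward phase).** Apply $u=Uw$ until the first time $b$ at which $\|\hat s(b)-\hat s(a)\|=h$. Put

$$
f=\frac{\hat s(b)-\hat s(a)}h,\qquad \varphi=\frac{U(b-a)}h\,w.
$$

If $f^Tv\ge\gamma/2$, the trial is a *success* and ends. Otherwise it is a *failure*, and Steps 3 and 4 follow.

**Step 3 (update and reset).** Set

$$
k\leftarrow k+1,\qquad \Sigma\leftarrow\Sigma+\varphi\varphi^T,\qquad \Upsilon\leftarrow\Upsilon+f\varphi^T.
$$

Then compute the indicator

$$
\epsilon=\tfrac34\gamma k-m-\operatorname{tr}\big(\Upsilon\Sigma^{-1}\Upsilon^T\big).\tag{9}
$$

If $\epsilon>0$, reset the memory to (7).

**Step 4 (reverse phase).** Apply $u=-Uw$ for time $b-a$. Stop earlier if $\|\hat s(t)-\hat s(a)\|$ reaches $H$.

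A trial is called *clean* if no switch occurs in the interior of its time interval. Write $\delta_1=\delta/\gamma^2$ and $\tau_1=\tau_0/\gamma^2$.

**Proposition 1.** *Let Assumptions 1 and 2 hold with $T_{\min}>18\tau_1$, and let $\|d_i\|\le D$ along the trajectory. Then:*

1. *every trial lasts between $6\delta/(LU+D)$ and $72\tau_1$, has $\|\varphi\|\le4.5/(\gamma\sigma)$, and satisfies $\|s(t)-s(a)\|\le34\delta_1$ throughout;*
2. *a clean success lasts at most $10\tau_1$ and decreases $\|s\|$ by at least $\delta$;*
3. *a clean failure lasts at most $20\tau_1$ and increases $\|s\|$ by at most $20\eta\delta_1$;*
4. *if the forward phase lies in $[t_i,t_{i+1}]$, then $\|f-\gamma(2-\gamma)\Lambda_i\varphi\|\le1-\gamma/2$.*

*The proof is in the Appendix.*

By item 3, a clean failure costs only the drift accumulated during it. It remains to count the failures. The resets divide them into consecutive groups called *epochs*. A failure that triggers a reset is the last one of its epoch.

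**Proposition 2.** *Under the conditions of Proposition 1:*

1. *if an epoch ends with a reset, then a switch occurs strictly between the start of its first trial and the end of its last;*
2. *whatever switches occur, the number of failures in an epoch is at most*

$$
N=\frac{12m}{\gamma}\ln\frac{5\kappa}{\gamma}.\tag{10}
$$

*The proof is in the Appendix.*

So noise and drift never cause a false reset, and outdated data cause at most $N$ failures before they are erased.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put*

$$
T_*=\frac{300N\tau_0}{\gamma^4},\qquad E=\frac{(135+80\eta N)\,\delta}{\gamma^2}.\tag{11}
$$

*Suppose that $T_{\min}\ge T_*$ and $R\ge(1+\mu)\|e_{ref}(0)\|+\mu E$. Then the solution under Steps 1–4 exists for all $t\ge0$, the input is piecewise constant, and*

$$
\|s(t)\|\le E+\Big[\|s(0)\|-\frac{\gamma^2\sigma U}{60}\,[t-2T_*]_+\Big]_+.\tag{12}
$$

*Consequently (6) holds with $c_2=\lambda$, $c_3=\mu E$, and a constant $c_1$ that is independent of the modes, the switching instants and the noise.*

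*The proof is in the Appendix.*

### B. Necessary dwell time

The lower bounds already hold for the following plants, with $r\equiv0$ and $x_{ref}\equiv0$:

$$
\dot x=\Pi A_{ref}x+B_{ref}\big(\Lambda_iu+D\mathbf e_m\big),\qquad \Lambda_i\in\sigma O(m).\tag{13}
$$

They have the form (1) with $\Psi\equiv1$ and $\vartheta_i^T=D\Lambda_i^{-1}\mathbf e_m$. They satisfy Assumption 1, as well as items 2 and 3 of Assumption 2 for every $L\ge\sigma$ and $R=\infty$. The controller may know the drift and the switching instants.

**Theorem 2.** *For the plants (13) the following holds.*

1. *Let $T_{\min}\le m\tau_0/\mu$ and $D>0$. For every controller there are admissible modes, switching instants and noise such that $x(0)=0$ and*
$$\|e_{ref}(t_i)\|\ge Dt_i\quad\text{for all }i.$$
2. *Let $T_{\min}$ be arbitrary. For every controller there are an initial state and admissible modes, switching instants and noise such that*
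$$\limsup_{t\to\infty}\|e_{ref}(t)\|\ge\frac{\delta\,(1+\eta m)}{3\mu}.$$
3. *Let $k$ be an integer with $1\le k<\eta^2m$, let $t_i=ik\tau_0/\mu$ and $x(0)=0$. Let the matrices $\Lambda_i/\sigma$ be independent and uniform on $O(m)$. There is a causal sensor with $\|\nu\|\le\delta$ such that every randomized controller has*
$$\mathbb E\|e_{ref}(t_i)\|\ge\big(\eta-\sqrt{k/m}\big)\sigma Ut_i\quad\text{for all }i.$$

*The proof is in the Appendix.*

The threshold in item 1 does not depend on $D$. Below it, an arbitrarily small constant load cannot be rejected.

For fixed $\gamma,\mu,\kappa$, and with $D>0$ and $R=\infty$, Theorems 1 and 2 determine both orders. The minimal dwell time is of order $m\delta/(\sigma U)$. For $T_{\min}\ge T_*$ the minimal $c_3$ is of order $\delta(1+\eta m)$.

### C. Time needed for identification

Consider (13) with $D=0$, $x(0)=0$ and a single mode $\Lambda$. A controller is said to *identify in time $T$* if the record of $y$ on $[0,T]$ determines $\operatorname{sgn}\det K^r$ for every $\Lambda\in\sigma O(m)$ and every admissible noise.

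This is a weak requirement. Any estimate with $\|\hat K^r-K^r\|<\|K^r\|$ meets it, because the segment from $K^r$ to $\hat K^r$ then contains no singular matrix.

**Theorem 3.** *In this setting:*

1. *every controller that identifies in time $T$ has $T>m^{3/2}\tau_0/(68\mu)$;*
2. *if it also guarantees $\|e_{ref}\|\le\bar E$ on $[0,T]$, then*
$$T\ge\frac{\tau_0}{8\mu}\exp\frac{m\delta^2}{32\mu^2\bar E^2};$$
3. *some controller identifies in time $4m^{3/2}\tau_0$.*

*The proof is in the Appendix.*

Fix $\gamma,\mu,\kappa$ and let $m$ grow. For dwell times between the orders $m\tau_0$ and $m^{3/2}\tau_0$, tracking can be guaranteed but identification cannot. If also $\eta\le1/m$, the proposed controller brings the error within a fixed multiple of $\delta$. Identification at that error level takes time exponential in $m$.

**Remark 1.** The tube radius $R$ can be dropped if the input bound may depend on the measured state. Suppose that $\max\{1,\|A_i\|,\|B_i\vartheta_i^T\|\}\le D\le(1-\gamma)\sigma U$ for all $i$. Then $\|d_i\|\le D\varrho(t)$, where

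$$
\varrho(t)=1+\|\dot x_{ref}(t)\|+\max_{\|z-y(t)\|\le\delta}\big(\|z\|+\|\Psi(z)\|\big).
$$

Multiply the input by $\varrho$ and run Steps 1–4 in the time $\int_0^t\varrho$. In this time the drift is at most $D$ and the dwell time is no shorter. Hence, for $T_{\min}\ge T_*$, (12) holds from every initial state. By (5), $x$ and $\varrho$ are bounded. The absence of finite escape, which is assumed in [1], is then a conclusion.

**Remark 2.** Unlike the law in [1], the proposed one does not make parameter estimates converge. By Theorem 3, for large $m$ no law can guarantee even a rough estimate of $K_i^r$ at this dwell time. The constants in (11) are conservative, so the theorems establish orders of growth and are not tuning rules.

## IV. Numerical Examples

Both examples are computed exactly, without simulation. In both, $n=m$ and $B_{ref}=I$, so $\mu=1$.

The first uses the control matrix of the second mode in the experiment of [1]:

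$$
\Lambda=\begin{bmatrix}0.8&-0.8\\0&-0.8\end{bmatrix}.
$$

Let $L=1.6$ and $\gamma=1/2$. Let the drift and the actual noise be zero, and start from $s=(0,-H)^T$ with the memory (7). Each failure is retraced exactly, so $v=(0,1)^T$ in the first three trials.

| Trial | $\hat\Lambda$ | $w^T$ | $f^T$ | Outcome |
|---|---|---|---|---|
| 1 | $0$ | $(1,0)$ | $(1,0)$ | failure |
| 2 | $\Lambda\operatorname{diag}(4/5,\,0)$ | $(0,1)$ | $-(1,1)/\sqrt2$ | failure |
| 3 | $\Lambda\operatorname{diag}(4/5,\,2/3)$ | $-(5,6)/\sqrt{61}$ | $(1,6)/\sqrt{37}$ | success |

From then on $\Lambda\hat\Lambda^{-1}=\begin{bmatrix}1.25&0.25\\0&1.5\end{bmatrix}$. This gives $f^Tv\ge1.125/1.75>\gamma/2$ for every $v$, so no further failure occurs in this mode.

The second example shows why excitation of all inputs is not enough for identification. Let $m=100$, and take (13) with $\Lambda=\sigma I$ and $D=0$. Drive each input in turn until the state has moved by $5\delta$, and then drive it back.

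Put $v=(1,\dots,1)^T/10$. Under the same input, the plant with $\Lambda'=\sigma(I-2vv^T)$ deviates from the first by at most $2\cdot5\delta/10=\delta$. Every response is five times the noise bound, yet the record is consistent with both signs of the determinant.

## V. Conclusion

For matched switched plants with bounded noise, bounded input and a fixed actuator margin, the minimal dwell time for deterministic MRAC is proportional to $m\delta/(\sigma U)$. This holds up to constants set by the margin and the reference model, and up to a logarithm of the condition bound $\kappa$. The order is attained by a least-squares law that learns only from failed trials, retraces them, and resets only after a true switch. Identification of the control matrix needs time of order at least $m^{3/2}\delta/(\sigma U)$.

Two questions remain open. One is whether the factor $\ln 2\kappa$ can be removed. The other is the order of the dwell time for randomized controllers when $\eta$ tends to zero.

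## Appendix

### Proof of Proposition 1

*Item 1.* Let $[t',t'']$ be a part of a forward phase that lies within one mode. The input is constant on it, so

$$
\|s(t'')-s(t')\|\ge(\sigma U-D)(t''-t')\ge\gamma\sigma U(t''-t').\tag{A1}
$$

The signal $\hat s$ stays in a ball of radius $h$, so the left side is at most $2h+2\delta\le18\delta/\gamma$. Hence $t''-t'\le18\tau_1<T_{\min}$. A forward phase therefore meets at most two modes and ends within $36\tau_1$. This gives the bounds $72\tau_1$ and $\|\varphi\|\le36\tau_1U/h=4.5/(\gamma\sigma)$.

In the forward phase $s$ moves by at least $h-2\delta\ge6\delta$, at a speed of at most $LU+D$. This gives the lower bound on the duration. Throughout a trial $\|\hat s(t)-\hat s(a)\|\le H$, so $\|s(t)-s(a)\|\le H+2\delta\le34\delta_1$.

*Item 2.* In a clean trial (A1) applies to all of $[a,b]$, with left side at most $h+2\delta\le10\delta/\gamma$. Thus $b-a\le10\tau_1$.

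Let $S=\|\hat s(a)\|\ge H$. Since $h\gamma=8\delta$ and $h^2=2\delta H\le2\delta S$, a success gives

$$
\|\hat s(b)\|^2=S^2-2Sh\,f^Tv+h^2\le S^2-6\delta S\le(S-3\delta)^2.
$$

Hence $\|s(b)\|\le S-2\delta\le\|s(a)\|-\delta$.

*Item 3.* In the reverse phase of a clean failure the input contributions cancel:

$$
s(b+\tau)=s(b-\tau)+\int_{b-\tau}^{b+\tau}d_i\,dt.
$$

The integral has norm at most $20D\tau_1=20\eta\delta_1$. Therefore

$$
\|\hat s(b+\tau)-\hat s(a)\|\le h+2\delta+20\eta\delta_1\le30\delta_1<H,
$$

and the phase is not stopped early. Taking $\tau=b-a$ proves the item.

*Item 4.* Put $\bar\eta=1-\gamma$, $g=s(b)-s(a)$ and $z=h\Lambda_i\varphi$. Then $\|g-z\|\le D(b-a)\le\bar\eta\|z\|$. Expanding the squares gives

$$
\|g-(1-\bar\eta^2)z\|^2-\bar\eta^2\|g\|^2=(1-\bar\eta^2)\big(\|g-z\|^2-\bar\eta^2\|z\|^2\big)\le0.
$$

Also $\|hf-g\|\le2\delta$ and $\|g\|\le h+2\delta$. Hence

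$$
\|hf-(1-\bar\eta^2)z\|\le2\delta+\bar\eta(h+2\delta)\le\bar\eta h+4\delta=h(1-\gamma/2).
$$

Since $1-\bar\eta^2=\gamma(2-\gamma)$, this is the claim. ∎

### Proof of Proposition 2

Number the failures of an epoch $1,2,\dots$. Let $\Sigma_k,\Upsilon_k,\hat\Lambda_k,\epsilon_k$ be the values after the $k$-th update and before any reset. Define

$$
J_k=\min_X\Big\{L^{-2}\|X\|_F^2+\sum_{j=1}^k\|f_j-X\varphi_j\|^2\Big\}.
$$

The expression in braces equals $J_k+\operatorname{tr}\big((X-\hat\Lambda_k)\Sigma_k(X-\hat\Lambda_k)^T\big)$. Setting $X=0$ and using $\|f_j\|=1$ gives $J_k=k-\operatorname{tr}(\Upsilon_k\Sigma_k^{-1}\Upsilon_k^T)$. Thus

$$
\epsilon_k=J_k-m-\big(1-\tfrac34\gamma\big)k.\tag{A2}
$$

*Item 1.* Suppose that the first $k$ forward phases lie in one interval $[t_i,t_{i+1}]$. Take $X=\gamma(2-\gamma)\Lambda_i$, for which $L^{-2}\|X\|_F^2\le m$. By item 4 of Proposition 1, each squared residual is at most $(1-\gamma/2)^2\le1-\frac34\gamma$. So $\epsilon_k\le0$ and there is no reset.

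*Item 2.* Put $q_j=\varphi_j^T\Sigma_{j-1}^{-1}\varphi_j$. Adding one squared residual to the quadratic form above and minimizing gives the least-squares recursion

$$
J_j-J_{j-1}=\frac{\|f_j-\hat\Lambda_{j-1}\varphi_j\|^2}{1+q_j}.\tag{A3}
$$

Moreover, $\det\Sigma_j=(1+q_j)\det\Sigma_{j-1}$.

By (8), $\hat\Lambda_{j-1}\varphi_j=\alpha_jv_j$ with $\alpha_j\ge0$. The trial failed, so $f_j^Tv_j<\gamma/2$. The numerator in (A3) is therefore at least

$$
1-\alpha_j\gamma+\alpha_j^2\ge1-\gamma^2/4\ge1-\gamma/4.
$$

Summing (A3) and using $1/(1+q)\ge1-\ln(1+q)$ gives

$$
J_k\ge(1-\gamma/4)k-\ln\det(L^2\Sigma_k).\tag{A4}
$$

Let $\xi=\gamma k/m$. Apply the arithmetic-geometric mean inequality to the eigenvalues of $L^2\Sigma_k$, and use the bound on $\|\varphi_j\|$:

$$
\begin{aligned}
\frac1m\ln\det(L^2\Sigma_k)&\le\ln\big(1+20.25\,\kappa^2\gamma^{-3}\xi\big)\\
&\le3\ln\frac\kappa\gamma+\ln(1+20.25\,\xi)\le3\ln\frac\kappa\gamma+3.5+\frac\xi4.
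\end{aligned}
$$

The last step uses $\ln z\le\ln81-1+z/81$. Together with (A2) and (A4), this yields

$$
\epsilon_k/m\ge\xi/4-4.5-3\ln(\kappa/\gamma).
$$

If the $k$-th failure causes no reset, then $\xi\le18+12\ln(\kappa/\gamma)$. Hence

$$
k+1\le\frac m\gamma\Big(19+12\ln\frac\kappa\gamma\Big)\le N,
$$

because $12\ln5>19$. So an epoch has at most $N$ failures. ∎

### Proof of Theorem 1

First replace $d_i$ in (4) by its projection onto the ball of radius $D$. This changes nothing in the tube $\|e_{ref}\|\le R$. The proofs of Propositions 1 and 2 use the drift only through this bound, so they apply to the modified system. Its solution is global, since $\dot s$ is bounded and trials cannot accumulate.

Consider a maximal sequence of trials with no pause between them, starting at time $a_0$. Either $a_0=0$ or $\|s(a_0)\|\le H+\delta\le33\delta_1$. Let $a$ be the starting time of one of these trials, and put $\theta=(a-a_0)/T_*$.

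The interval $(a_0,a)$ contains at most $1+\theta$ switches. So at most $1+\theta$ trials in $[a_0,a]$ are not clean. Among the epochs with a failure in $[a_0,a]$, all but the first and the last lie inside this interval and end with a reset. By Proposition 2, each of those has a switch of its own. Hence $[a_0,a]$ contains at most $N(3+\theta)$ failures.

Note that $N\ge19$. By Proposition 1, the trials other than clean successes take a total time of at most

$$
\big(20N(3+\theta)+72(1+\theta)\big)\tau_1\le N\tau_1(64+24\theta).
$$

They increase $\|s\|$ by at most

$$
\big(20\eta N(3+\theta)+34(1+\theta)\big)\delta_1\le(68+80\eta N)\delta_1+22N\delta_1[\theta-1]_+.
$$

Clean successes fill the rest of $[a_0,a]$. Since $T_*=300N\tau_1/\gamma^2\ge88N\tau_1$, their total duration is at least $(T_*-24N\tau_1)[\theta-1]_+$. Each lasts at most $10\tau_1$ and decreases $\|s\|$ by at least $\delta$. Together they decrease it by at least $27N\delta_1[\theta-1]_+$.

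For $t$ in the trial that starts at $a$, item 1 of Proposition 1 adds at most $34\delta_1$. Therefore

$$
\|s(t)\|\le\|s(a_0)\|+(102+80\eta N)\delta_1-5N\delta_1[\theta-1]_+.\tag{A5}
$$

If $a_0>0$, the right side is at most $E$. If $a_0=0$, then (12) follows from $a\ge t-T_*$ and $5N\delta_1/T_*=\gamma^2\sigma U/60$. Between trials $\|s\|\le33\delta_1\le E$. This proves (12).

By (5) and (12),

$$
\|e_{ref}(t)\|\le\|e_{ref}(0)\|+\mu\big(\|s(0)\|+E\big)\le R.
$$

The trajectory stays in the tube, so it is a trajectory of the original plant. The second term of (12) vanishes after a finite time. Substituting (12) into (5) therefore gives (6) with $c_2=\lambda$ and $c_3=\mu E$. ∎

### Proof of Theorem 2

For (13) with $\Pi x(0)=0$, equations (4) give $x=\mathcal Ls$. Here $\mathcal L$ is a causal linear operator that does not depend on the modes. By (5),

$$
\sup_{[0,t]}\|\mathcal Ls\|\le\mu\sup_{[0,t]}\|s\|.\tag{A6}
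$$

*The sensor.* Let $x(0)=0$ and $\Delta=\tau_0/\mu$. Then $s(t)=Z(t)+Dt\,\mathbf e_m$, where $\dot Z=\Lambda_iu$ and $Z(t)=0$ for $t\le0$. Define a delayed interpolation of $Z$ by

$$
\bar Z\big((j+\rho)\Delta\big)=(1-\rho)Z\big((j-1)\Delta\big)+\rho Z(j\Delta),\qquad \rho\in[0,1],\quad j=0,1,\dots
$$

Since $\|\dot Z\|\le\sigma U$,

$$
\|Z-\bar Z\|\le\big((1-\rho)(1+\rho)+\rho^2\big)\sigma U\Delta=\delta/\mu.
$$

Let the measurement be $y=\mathcal L(\bar Z+Dt\,\mathbf e_m)$. It is continuous, and $\|y-x\|\le\delta$ by (A6). With this sensor, the input up to time $j\Delta$ is determined by the values of $Z$ at the grid points up to $(j-1)\Delta$.

*The modes.* Let $t_i=ik\Delta$ for an integer $k\ge m$, and suppose that the modes before $t_i$ are fixed. Put

$$
W_j=\int_{t_i}^{t_i+j\Delta}u\,dt.
$$

Orthonormal vectors $p_1,\dots,p_m$ are chosen one at a time so that

$$
W_j\in\operatorname{span}\{p_1,\dots,p_j\},\qquad p_j^TW_j\ge0.\tag{A7}
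$$

The mode is defined by $\Lambda_ip_j=\sigma\mathbf e_j$.

This construction is not circular. Once $p_1,\dots,p_{j-1}$ are chosen, the values $Z(t_i+l\Delta)=Z(t_i)+\Lambda_iW_l$ for $l<j$ do not depend on later choices. They determine $W_j$. A Gram–Schmidt step then gives $p_j$. If $W_j$ is already in the span, any unit vector orthogonal to the span is taken.

Thus $\Lambda_i\in\sigma O(m)$ and $\mathbf e_m^T\Lambda_iW_m=\sigma p_m^TW_m\ge0$. It follows that

$$
\mathbf e_m^T\big(s(t_i+m\Delta)-s(t_i)\big)\ge Dm\Delta=\eta m\delta/\mu.\tag{A8}
$$

*Item 1.* Take $k=m$. Summing (A8) gives $\|e_{ref}(t_i)\|\ge\mathbf e_m^Ts(t_i)\ge Dt_i$.

*Item 2.* Take $k\ge m$ with $k\Delta\ge T_{\min}$. Then (A8) gives $\limsup\|e_{ref}\|\ge\eta m\delta/(2\mu)$.

For a second bound, let $x$ be the noise-free trajectory with $\Lambda_i\equiv\sigma I$. The two functions $x\pm\mathcal L(\delta\mathbf e_1/\mu)$ solve the same plant under the same input. By (A6), both are consistent with the measurement $y=x$. Their signals $s$ differ by $2\delta/\mu$ at all times, so one of them has $\limsup\|e_{ref}\|\ge\delta/\mu$.

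The claim follows from $\max\{1,\eta m/2\}\ge(1+\eta m)/3$.

*Item 3.* Use the same sensor, and write $\Lambda_i=\sigma Q$. Condition on the seed and on the earlier modes. Define $p_1,\dots,p_k$ by (A7), using a fixed measurable rule.

The vector $p_j$ is a function of $Qp_1,\dots,Qp_{j-1}$. By induction and the invariance of the uniform measure, $Q$ is conditionally uniform among the orthogonal matrices with these images. So $Qp_j$ is conditionally uniform on the unit sphere orthogonal to them. Hence $(Qp_1,\dots,Qp_k)$ is a uniformly distributed orthonormal frame.

The projection of $\mathbf e_m$ onto the span of this frame has mean square norm $k/m$. The vector $QW_k$ lies in that span, and $\|W_k\|\le Uk\Delta$. Therefore

$$
\mathbb E\,|\mathbf e_m^T\Lambda_iW_k|\le\sigma Uk\Delta\sqrt{k/m}.
$$

Each mode thus increases $\mathbb E\,\mathbf e_m^Ts$ by at least $(\eta-\sqrt{k/m})\sigma Uk\Delta$. Summing over the modes completes the proof. ∎

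### Proof of Theorem 3

Run the controller with $\Lambda=\sigma I$ and no noise, and put $W(t)=\int_0^tu\,d\tau$. Suppose that a unit vector $v$ satisfies

$$
|v^TW(t)|\le\beta:=\frac{\delta}{2\mu\sigma}\qquad\forall t\in[0,T].\tag{A9}
$$

Apply the same input to the plant with $\Lambda'=\sigma(I-2vv^T)$. Its signal $s$ differs from the first by $2\sigma vv^TW$. By (A6), the states differ by at most $\delta$. So the same record arises from $\Lambda'$ with an admissible noise, although the two determinants have opposite signs. Thus (A9) rules out identification in time $T$.

*Item 1.* It suffices to find a unit vector $v$ with

$$
\sup_{[0,T]}|v^TW|\le34\,UT/m^{3/2},\tag{A10}
$$

because (A10) implies (A9) when $T\le m^{3/2}\tau_0/(68\mu)$. For $m=1$ this is trivial.

For $m\ge2$, put $k=\lfloor m/2\rfloor\ge m/3$ and $l=m-k\ge\max\{k,m/2\}$. Divide $[0,T]$ into $k$ equal intervals $I_j$. Let $V$ be an $l$-dimensional subspace orthogonal to the values of $W$ at their right endpoints, and let $g$ be a standard Gaussian vector in $V$. Consider the closed symmetric convex sets

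$$
C_j=\Big\{z\in V:\ \int_{I_j}|z^Tu|\,dt\le2UT/k\Big\}.
$$

Since $\mathbb E|g^Tu(t)|\le U$, Markov's inequality gives $\mathbb P(g\in C_j)\ge1/2$. By Fact 1, $\mathbb P(g\in\bigcap_jC_j)\ge2^{-k}\ge2^{-l}$. On the other hand,

$$
\mathbb P\big(\|g\|^2\le l/16\big)\le e^{15l/32}\,\mathbb E\,e^{-15\|g\|^2/2}=\big(e^{15/32}/4\big)^l<2^{-l}.
$$

Hence some $z\in\bigcap_jC_j$ has $\|z\|>\sqrt l/4$. The function $z^TW$ vanishes at the right endpoint of each $I_j$, so $|z^TW|\le2UT/k$ on $[0,T]$. For $v=z/\|z\|$,

$$
|v^TW|\le\frac{8UT}{k\sqrt l}\le\frac{24\sqrt2\,UT}{m^{3/2}},
$$

which proves (A10).

*Item 2.* Now $\|W\|=\|s\|/\sigma\le\bar E/\sigma$. Sample $W$ at the positive multiples of $\beta/(2U)$ in $[0,T]$. There are at most $2UT/\beta$ samples, and every $W(t)$ is within $\beta/2$ of a sample or of $W(0)=0$.

Let $v$ be uniform on the unit sphere. By Fact 2, the probability that $|v^TW|>\beta/2$ at some sample is at most

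$$
\frac{4UT}{\beta}\exp\Big(-\frac{m\beta^2\sigma^2}{8\bar E^2}\Big)=\frac{8\mu T}{\tau_0}\exp\Big(-\frac{m\delta^2}{32\mu^2\bar E^2}\Big).
$$

If this number is less than one, some $v$ satisfies (A9). This gives the claim.

*Item 3.* Apply $u=U\mathbf e_j$ for time $\tau=4\sqrt m\,\tau_0$, for $j=1,\dots,m$ in turn. Take the increment of $\hat s$ divided by $U\tau$ as the $j$-th column of an estimate $\hat\Lambda$. Each column has error at most $2\delta/(U\tau)=\sigma/(2\sqrt m)$. Hence $\|\hat\Lambda-\Lambda\|\le\sigma/2$, and $\operatorname{sgn}\det\hat\Lambda=\operatorname{sgn}\det\Lambda=\operatorname{sgn}\det K^r$. ∎
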